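\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Occ}{Occ}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Graph Toughness Determines the Sample Threshold of\\ Distributed Gradient Descent with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples each agent must hold for Distributed Gradient Descent with Random Features to reach the minimax rate in as many iterations as a single machine. In their basic setting, Richards, Rebeschini and Rosasco showed that $n^3/(1-\sigma_2)^4$ samples suffice for $n$ agents whose communication matrix has spectral gap $1-\sigma_2$. We optimise over all sequences of doubly stochastic matrices, deterministic or random, in which some agent combines a bounded number of models per round. On every connected graph, the necessary and sufficient number of samples is $n/\tau^2$ up to logarithmic factors, where $\tau$ is Chv\'atal's toughness capped at one. Under source and capacity assumptions with exponents $r$ and $\gamma$, it is $n^{2r/\gamma}\tau_\gamma^{-(2r+\gamma)}$ for a weighted toughness $\tau_\gamma$. One periodic schedule per graph, in which neighbours swap their models and never average them, attains the threshold for all $r$ and $\gamma$. A fixed matrix can attain it on every graph if and only if $\gamma\le 1/2$.
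\end{abstract}

\section{Introduction}

Kernel regression is awkward to decentralise, since agents with different samples have no coordinates in common. Random Features \cite{RR07} remove this obstacle. Agents that share a finite feature map can run Distributed Gradient Descent \cite{NO09}, alternating local gradient steps with exchanges between neighbours, and regularise by stopping early.

Richards, Rebeschini and Rosasco \cite{RRR20} analysed this method when each of $n$ agents holds $m$ samples from one distribution. Under their basic assumptions every agent reaches the minimax rate $1/\sqrt{nm}$ in the $\sqrt{nm}$ iterations used by a single machine, provided that
\begin{equation}\label{eq:old}
m\gtrsim n^3/(1-\sigma_2)^4 .
\end{equation}
This yields a linear speed-up on any topology, although on a path it asks for $n^{11}$ samples per agent. It is natural to ask how much of \eqref{eq:old} is necessary. The communication matrix is a design choice, and \cite{RRR20} suggest letting it vary randomly between iterations. We therefore look for the smallest $m$ at which \emph{some} sequence of matrices on the given graph works.

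The guarantees we know of in this setting are sufficient conditions for a fixed matrix. The analysis in \cite{RR19} needs $2r+\gamma>2$. Those in \cite{RRR20} and, for robust losses, in \cite{YSZ25} need $r+\gamma>1$. All three depend polynomially on the spectral gap. Upper bounds that use the whole spectrum are available for decentralised stochastic optimisation \cite{VHJ22,TKS26}. Optimisation lower bounds such as \cite{SBBLM17,KAK26} give different objectives to different agents, so they do not apply to identically distributed data. Closest in spirit is the fastest mixing Markov chain problem \cite{BDX04}, where vertex conductance determines the best spectral gap up to a square and a logarithm \cite{OZ22}. Remark~\ref{rem:credit} lists the earlier ideas used in our proofs.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Lower Bound for All Schedules}: Vertex sets whose removal leaves many small components force a large sample size, whatever the matrices, the constant step size and the number of Random Features (Theorems~\ref{thm:basic} and~\ref{thm:refined}).
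\item \textbf{Matching Construction}: On every connected graph, a periodic sequence of pairwise swaps meets this bound up to logarithms. On a path, $n^{11}$ becomes $n$. The condition $r+\gamma>1$ is not needed.
\item \textbf{Limits of Fixed and Randomised Gossip}: For $\gamma\le1/2$ a fixed symmetric matrix is optimal on every graph. For $\gamma>1/2$ all fixed matrices, and all i.i.d.\ sequences, lose a power of $n$ on the path (Theorem~\ref{thm:fixed}).
\end{itemize}
The model is described in Section~\ref{sec:setup} and the results in Section~\ref{sec:main}. Section~\ref{sec:sketch} explains the arguments, which the Appendix carries out in full.

\section{Setup}\label{sec:setup}
We recall the learning problem of \cite{RRR20}, then introduce schedules and toughness.

\subsection{Learning Problem and Random Features}
Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices. Agent $v$ holds $(x_{i,v},y_{i,v})_{i=1}^m$, and all $nm$ points are drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$. The risk is $\mathcal E(f)=\int(f(x)-y)^2d\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathcal X})$, which we take to be separable.

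\begin{assumption}\label{ass:feat}
The kernel is $\int\psi(x,\omega)\psi(x',\omega)d\pi(\omega)$ with $|\psi|\le1$. The agents share the map $\phi_M(x)=M^{-1/2}(\psi(x,\omega_j))_{j=1}^M$, where the $\omega_j$ are drawn from $\pi$ independently of each other and of the data.
\end{assumption}
Any other bound on $\psi$ reduces to this one by rescaling $\psi$ and the step size. Let $L$ be the integral operator of the kernel, $f_\rho$ the regression function, and $f_{\mathcal H}$ the projection of $f_\rho$ onto the closure of the range of $L$. Fix $B,Q,R\ge1$, $r\in[1/2,1]$ and $\gamma\in(0,1]$.
\begin{assumption}\label{ass:mom}
Almost surely $\E[y^{2j}\mid x]\le j!B^j$ for all integers $j\ge1$.
\end{assumption}
\begin{assumption}\label{ass:src}
We have $f_{\mathcal H}=L^rg$ with $\|g\|_\rho\le R$, and $\mathcal N(\lambda):=\trace(L(L+\lambda I)^{-1})\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$.
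\end{assumption}
A problem $(\rho,\psi,\pi)$ satisfying these assumptions is \emph{admissible}. Put
\[
t_\circ=(nm)^{1/(2r+\gamma)} .
\]
The minimax rate is $t_\circ^{-2r}=t_\circ^\gamma/(nm)$ \cite{CDV07}, and single machine Gradient Descent reaches it in order $t_\circ$ iterations \cite{CRR18}.

\subsection{Distributed Gradient Descent and Communication Schedules}
A \emph{schedule} is a sequence $P_1,P_2,\dots$ of non-negative doubly stochastic matrices with $P_k(v,w)=0$ unless $v=w$ or $\{v,w\}\in E$. It may be random, with any dependence across time, but it is independent of the data and features. Starting from $\widehat\omega_{1,v}=0$, the agents compute
\begin{equation}\label{eq:dgd}
\widehat\omega_{k+1,v}=\sum_{w\in V}P_k(v,w)\Big(\widehat\omega_{k,w}-\frac\eta m\sum_{i=1}^m\big(\langle\widehat\omega_{k,w},\phi_M(x_{i,w})\rangle-y_{i,w}\big)\phi_M(x_{i,w})\Big).
\end{equation}
The algorithm of \cite{RRR20} is the case $P_k\equiv P$. With $\widehat f_{k,v}=\langle\widehat\omega_{k,v},\phi_M(\cdot)\rangle$, we study
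\[
\Risk_t=\max_{v\in V}\ \mathcal E(\widehat f_{t+1,v})-\mathcal E(f_{\mathcal H}).
\]

In a \emph{swap schedule}, each $P_k$ is the permutation matrix that exchanges the endpoints of the edges of a matching. A schedule is \emph{$d$-sparse} if each $P_k$ has at least one row with at most $d$ non-zero entries. Pairwise gossip \cite{BGPS06} is $2$-sparse on any graph. If $G$ has a vertex of degree less than $d$, then every schedule is $d$-sparse.

A \emph{tuning} consists of a schedule and deterministic values $\eta\in(0,1]$ and $t,M\ge1$. For $A\ge1$, it is \emph{$A$-optimal} if
\[
t\le At_\circ\qquad\text{and}\qquad \Prob(\Risk_t\le At_\circ^{-2r})\ge0.99\ \text{ for every admissible problem.}
\]

\subsection{Toughness}
Let $\mathcal C(W)$ be the set of components of $G-W$. Define the \emph{$\gamma$-toughness}
\begin{equation}\label{eq:tough}
\tau_\gamma=1\wedge\min_{\emptyset\ne W\subsetneq V}\frac{|W|}{\sum_{S\in\mathcal C(W)}|S|^{1-1/\gamma}}\ \in[1/n,1].
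\end{equation}
For $\gamma=1$ the denominator counts components, so $\tau_1$ is Chv\'atal's toughness \cite{Chv73} capped at one. Smaller $\gamma$ discounts large components. If $G$ has maximum degree $\Delta$ then $\tau_\gamma\ge\tau_1\ge1/\Delta$, and $\tau_1=1/\Delta$ for trees.

\paragraph{Notation} We use $\vee$ and $\wedge$ for maximum and minimum. The letter $c$ denotes large constants that depend only on $B,Q,R,r,\gamma$ and may change between occurrences. In the main text, $\lesssim$, $\gtrsim$ and $\simeq$ hide such constants and powers of $\log(2nm)$. For an operator $\Sigma$ we write $\Sigma_\lambda=\Sigma+\lambda I$.

\section{Main Results}\label{sec:main}

\subsection{Basic Result}
The basic case is $r=1/2$, $\gamma=1$. Assumption~\ref{ass:src} then only bounds the kernel norm of $f_{\mathcal H}$.

\begin{theorem}[Basic Case]\label{thm:basic}
Let $r=1/2$ and $\gamma=1$, and let $G$ be any connected graph. If
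\begin{equation}\label{eq:basic}
m\gtrsim n/\tau_1^2,
\end{equation}
then there is a swap schedule for which $\eta=1$, $t=\lceil\sqrt{nm}\rceil$ and $M\simeq\sqrt{nm}$ give $\Risk_t\lesssim1/\sqrt{nm}$ with high probability. Conversely, if there is an $A$-optimal tuning with a $d$-sparse schedule and $A,d\lesssim1$, then \eqref{eq:basic} holds.
\end{theorem}

The table compares the two conditions, using the usual weights in \eqref{eq:old}. Sparsity is automatic on all four families, so the last column is optimal among all schedules.
\begin{center}
\begin{tabular}{lcc}
\toprule
Topology & Sufficient in \cite{RRR20} & Necessary and sufficient\\
\midrule
Bounded degree expander & $n^3$ & $n$\\
Two-dimensional grid & $n^7$ & $n$\\
Path or cycle & $n^{11}$ & $n$\\
Star & $n^7$ & $n^3$\\
\bottomrule
\end{tabular}
\end{center}
Thus $n^3$ samples per agent suffice on every topology, and no smaller power does. The spectral gap does not even order the graphs correctly: the star has a much larger gap than the path, yet it needs far more data.

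\subsection{Refined Result}
The next theorem contains Theorem~\ref{thm:basic} and makes its logarithmic factors explicit.

\begin{theorem}[Refined]\label{thm:refined}
Let $G$ be any connected graph and put
\[
m_\circ=n^{2r/\gamma}\,\tau_\gamma^{-(2r+\gamma)} .
\]
\begin{enumerate}
\item[(a)] There is a periodic swap schedule, depending only on $G$, with the following property. Let $\delta\in(0,1)$, $\ell=\log(2nm/\delta)$, $\eta=1$ and $t=\lceil t_\circ\rceil$. If $m\ge c\ell^cm_\circ$ and $M\ge c\ell\,t_\circ^{1+\gamma(2r-1)}$, then for every admissible problem, with probability at least $1-\delta$,
\[
\Risk_t\le c\ell^3(nm)^{-2r/(2r+\gamma)} .
\]
\item[(b)] If there is an $A$-optimal tuning with a $d$-sparse schedule, then
\[
m\ge m_\circ\big/\big(2Ad\log(2nm)\big)^c .
\]
\end{enumerate}
\end{theorem}

The factor $n^{2r/\gamma}$ also appears in the sufficient condition of \cite{RRR20}, who note that their guarantee gives no speed-up at $\gamma=0$. Part (b) shows that, with sparse communication, the blow-up as $\gamma\to0$ belongs to the algorithm. The cost of a topology also depends on the capacity. For $\sqrt n$ paths of length $\sqrt n$ joined at a hub, $\tau_1\simeq n^{-1/2}$, whereas $\tau_\gamma\simeq1$ for $\gamma\le1/2$.

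\paragraph{Time and Space Complexity} In part (a) the iterations and features are those of the single machine, and each agent exchanges at most one vector per round. The smallest permitted $M$ satisfies $M\lesssim t_\circ^{2r}\lesssim m$. In the cost model of \cite{RRR20}, memory per agent therefore falls by a factor of order $n$, and so does runtime when the communication delay is $\lesssim m$.

\subsection{Fixed and Independent Communication Matrices}
We now ask whether a coordinated, time-varying schedule is needed.

\begin{theorem}[Fixed Matrices]\label{thm:fixed}
\leavevmode
\begin{enumerate}
\item[(a)] If $\gamma\le1/2$, then Theorem~\ref{thm:refined}(a) also holds for a fixed symmetric matrix depending only on $G$.
\item[(b)] Let $\gamma>1/2$, let $G$ be the path, and put $m_1=n^{2(2r+\gamma)-1}$. Every $A$-optimal tuning whose matrices are i.i.d., and in particular every one with a fixed matrix, has $m\ge m_1/(2A\log(2nm))^c$. Conversely, Theorem~\ref{thm:refined}(a) holds for a fixed symmetric matrix with $m_1$ in place of $m_\circ$.
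\end{enumerate}
\end{theorem}
On the path $m_1/m_\circ\simeq n^{(2r+\gamma)(2-1/\gamma)}$. In the basic case, the best fixed matrix and the best i.i.d.\ gossip both need $n^3$ samples per agent, while swapping needs $n$.

\section{Error Decomposition and Proof Sketch}\label{sec:sketch}
Both bounds follow an agent's model backwards in time. For $1\le a\le k$ let
\[
q_{k,a}(v,w)=(P_kP_{k-1}\cdots P_{k-a+1})(v,w).
\]
This is the law after $a$ steps of the \emph{backward walk} from $v$, which moves by $P_k$, then $P_{k-1}$, and so on. Its largest expected number of visits to one agent in $T$ steps is
\[
\Occ(T)=\sup_{k\ge T}\max_{v,w\in V}\sum_{a=1}^Tq_{k,a}(v,w).
\]

\subsection{Network Error}
The iteration forgets a direction with eigenvalue $1/T$ in about $T$ rounds, and there can be $T^\gamma$ such directions. In each of them an agent effectively uses at least $mT/\Occ(T)$ samples. This leads to the following bound.

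\begin{theorem}[Occupation Bound]\label{thm:occ}
Fix a deterministic schedule, $\eta=1$, $t\ge1$ and $\delta\in(0,1)$. Let $\ell=\log(2nt/\delta)$ and $\Gamma=\max_{1\le T\le t}T^{\gamma-1}\Occ(T)$. If $m\ge c\ell^3t$ and $M\ge c\ell\,t^{1+\gamma(2r-1)}$, then for every admissible problem, with probability at least $1-\delta$,
\[
\Risk_t\le c\big(t^{-2r}+\ell^3\,\Gamma/m\big).
\]
\end{theorem}
As in \cite{RR19,RRR20}, we split the error into a part driven by the population covariance and a residual. We show that the residual is at most half of the largest total error, so it can be absorbed.

\subsection{Schedules with Small Occupation}
For real $s\ge1$ define
\[
D(s)=1\vee\max_{\emptyset\ne W\subsetneq V}\frac{|\{S\in\mathcal C(W):|S|\le s\}|}{|W|},\qquad \overline D(s)=\sup_{1\le s'\le s}\frac s{s'}D(s').
\]
The function $D$ is non-decreasing and at most $n$. By \eqref{eq:tough},
\begin{equation}\label{eq:D}
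D(s)\le s^{1/\gamma-1}/\tau_\gamma .
\end{equation}

\begin{theorem}[Schedules]\label{thm:sched}
Every connected graph has a periodic swap schedule and a fixed symmetric matrix that satisfy, respectively, for all $T\ge1$ and $s\in[1,n]$,
\begin{align}
\Occ(T)&\le c\big(D(s)\log^3(2n)+T/s\big),\label{eq:swap}\\
\Occ(T)&\le c\big(\overline D(s)\log^2(2n)+T/s\big).\label{eq:fixed}
\end{align}
\end{theorem}
The difficulty in \eqref{eq:swap} is that it must hold at all scales in every time window. A model waiting to cross a congested vertex has to keep circulating in the meantime. We build a spanning tree of nested clusters and give each cluster its own clock. A coprimality condition between the clocks makes each cluster a single conveyor loop. A model that leaves a cluster later rejoins its loop at the point where it left, so the scales do not interfere.

\subsection{Traps}
For $1\le T\le t$, a realisation of the schedule has a \emph{$(T,s)$-trap} if there are $v\in V$ and $S\subseteq V$ with $|S|\le s$ and
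\[
\sum_{a=1}^T\sum_{w\in S}q_{t,a}(v,w)\ge T/3 .
\]
\begin{lemma}[Traps]\label{lem:trap}
Suppose the schedule has a $(T,s)$-trap with probability at least $1/2$, and let $\eta\in(0,1]$. Let $\nu\le T^\gamma$ be a positive integer such that $\nu=1$ or $m\wedge M\ge c\eta^{-2}\nu\log(2n\nu)$. Then for some admissible problem,
\[
\Prob\Big(\Risk_t\ge\frac{\eta^2\nu}{c\,ms}\Big)\ge\frac1{48}.
\]
\end{lemma}
A doubly stochastic matrix moves at most $|W|$ units of mass into a set $W$ per round. When $G-W$ has many components, one of them must therefore be a trap.

\section{Conclusion}
With a constant step size and sparse communication, the sample size that Distributed Gradient Descent needs to match a single machine is determined, up to logarithms, by the size and toughness of the network.

Some sparsity condition is needed, since uniform averaging on the complete graph reproduces the single machine for every $m$. We have not determined the threshold when every agent combines many models per round. The lower bounds concern iteration \eqref{eq:dgd}, and do not cover varying step sizes, data-dependent schedules or methods with additional state.

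\appendix

\section{Remarks}
\begin{remark}[Earlier Ideas]\label{rem:credit}
Under a swap schedule each model follows an incremental gradient method \cite{NB01}. Permuting models among clients through a server was proposed in \cite{KFV23}, and routing by matchings was studied in \cite{ACG94}. That persistent motion can beat diffusion is familiar from lifted Markov chains \cite{DHN00}, and that vertex cuts obstruct every choice of weights is known for mixing \cite{Roc05,OZ22}. Win \cite{Win89} showed that toughness yields spanning trees of small degree; Lemma~\ref{lem:tree} is a multiscale analogue, proved by Bor\r{u}vka-style merging. Transpositions along a tree multiply to a full cycle \cite{Den59}, and the picture of space-time loops appears in \cite{Tot93}. Lemma~\ref{lem:rf} is essentially due to \cite{RR17,CRR18}. We prove it so that its constants are uniform over admissible problems.
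\end{remark}

\section{Analysis Setup and Random Features Error}
We use two standard inequalities in separable Hilbert spaces.

\paragraph{(B1) \cite[Theorem 3.3]{Pin94}} Let $\xi_i$ be independent vectors with $\sum_i\E\|\xi_i\|^j\le\frac12j!\sigma^2H^{j-2}$ for all $j\ge2$. With probability at least $1-\delta$,
\[
\Big\|\sum_i(\xi_i-\E\xi_i)\Big\|\le c\big(\sigma\sqrt{\log(2/\delta)}+H\log(2/\delta)\big).
\]

\paragraph{(B2) \cite{Min17,Tro15}} Let $\zeta_1,\dots,\zeta_K$ be i.i.d.\ vectors of norm at most one, $\Sigma=\E\,\zeta_1\otimes\zeta_1$ and $\widehat\Sigma=K^{-1}\sum_i\zeta_i\otimes\zeta_i$. Let $\epsilon,\lambda\in(0,1]$. If $K\ge c\epsilon^{-2}\lambda^{-1}\log(2/(\lambda\delta))$, then with probability at least $1-\delta$,
\[
\|\Sigma_\lambda^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|\le\epsilon .
\]
This is the operator Bernstein inequality with summands and variance bounded by $1/\lambda$ and intrinsic dimension at most $1+1/\lambda$.

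\medskip
Let $S_Mu=\langle u,\phi_M(\cdot)\rangle$, $C=S_M^*S_M$ and $L_M=S_MS_M^*=M^{-1}\sum_j\psi_j\otimes\psi_j$, where $\psi_j=\psi(\cdot,\omega_j)$. The operators $C$, $L_M$ and $L$ have norm at most one. Put $\mathcal N_M(\mu)=\trace(CC_\mu^{-1})=\trace(L_ML_{M,\mu}^{-1})$.

Since $f_\rho-f_{\mathcal H}\in\ker L$, we have $\E\langle\psi_j,f_\rho-f_{\mathcal H}\rangle^2=0$. Hence, almost surely, $S_M^*f_\rho=S_M^*f_{\mathcal H}$, and the excess risk of $S_Mu$ is $\|S_Mu-f_{\mathcal H}\|_\rho^2$. Define the population iterates by $u_1=0$ and $u_{k+1}=(I-C)u_k+S_M^*f_{\mathcal H}$.

\begin{lemma}[Random Features]\label{lem:rf}
Under the conditions of Theorem~\ref{thm:occ}, with probability at least $1-\delta/3$,
\[
\mathcal N_M(1/a)\le ca^\gamma\quad(a=1,\dots,t),\qquad\max_{k\le t+1}\|u_k\|\le2R,\qquad\|S_Mu_{t+1}-f_{\mathcal H}\|_\rho\le ct^{-r}.
\]
\end{lemma}
\begin{proof}
Let $\lambda=1/t$. We intersect $t+2$ events, each failing with probability at most $\delta/(9t)$. By (B2) with $\epsilon=1/2$ we have $L_{M,\lambda}\succeq L_\lambda/2$, and so $L_{M,\mu}^{-1}\preceq2L_\mu^{-1}$ for all $\mu\ge\lambda$. Therefore
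\[
\mathcal N_M(1/a)\le\frac2M\sum_j\langle\psi_j,L_{1/a}^{-1}\psi_j\rangle .
\]
The summands lie in $[0,a]$ and have mean at most $Q^2a^\gamma$. As $M\ge\ell a$, (B1) gives the first claim.

Write $u_{k+1}=S_M^*g_k(L_M)f_{\mathcal H}$ with $g_k(x)=\sum_{i=0}^{k-1}(1-x)^i$. For $k\le t$ and $x\in[0,1]$ we have $xg_k(x)^2\le t\wedge x^{-1}\le2/(x+\lambda)$. Thus $\|u_{k+1}\|^2\le4\langle f_{\mathcal H},L_\lambda^{-1}f_{\mathcal H}\rangle\le4R^2$.

For the last claim let $h=L_\lambda^{-1}f_{\mathcal H}$, so that $\|h\|_\rho\le R\lambda^{r-1}$ and $f_{\mathcal H}=L_{M,\lambda}h+(L-L_M)h$. The error equals $\|(I-L_M)^tf_{\mathcal H}\|_\rho$. Since $(1-x)^t\le\lambda/(x+\lambda)$, it is at most
\[
\lambda\|L_{M,\lambda}^{-1}f_{\mathcal H}\|_\rho\le R\lambda^r+\sqrt{2\lambda}\,\|L_\lambda^{-1/2}(L_M-L)h\|_\rho .
\]
The last vector is the centred average of $\xi_j=\langle\psi_j,h\rangle L_\lambda^{-1/2}\psi_j$, and $\|\xi_j\|_\rho\le R\lambda^{r-3/2}$. Let $\mu=\lambda^{1-\gamma}$, and split $h=h_1+h_2$ into its parts on the eigenvalues of $L$ that are at least $\mu$ and below $\mu$. Then $\|h_1\|_\rho\le R\mu^{r-1}$ and $\|L^{1/2}h_2\|_\rho\le R\mu^{r-1/2}$, so
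\[
\E\|\xi_j\|_\rho^2\le2\mathcal N(\lambda)\|h_1\|_\rho^2+2\lambda^{-1}\|L^{1/2}h_2\|_\rho^2\le c\lambda^{-1+(1-\gamma)(2r-1)} .
\]
By (B1) and the condition on $M$, the centred average has norm at most $c\lambda^{r-1/2}$.
\end{proof}

\section{Network Error (Theorem \ref{thm:occ})}
Let $\lambda=1/t$, and condition on features that satisfy Lemma~\ref{lem:rf}. We use repeatedly that
\begin{equation}\label{eq:contr}
\|C_\lambda(I-C)^{a-1}\|\le\|C_{1/a}(I-C)^{a-1}\|\le2/a\qquad(1\le a\le t),
\end{equation}
which follows from $ax(1-x)^{a-1}\le1$ on $[0,1]$.

\subsection{Error Decomposition}
Let $\widehat C_w=m^{-1}\sum_i\phi_M(x_{i,w})\otimes\phi_M(x_{i,w})$. Let $N_{k,w}$ be the average of $(y-\langle u_k,\phi_M(x)\rangle)\phi_M(x)$ over the data of agent $w$, minus its expectation. The errors $e_{k,v}=\widehat\omega_{k,v}-u_k$ satisfy $e_{1,v}=0$ and
\[
e_{k+1,v}=\sum_wP_k(v,w)\big[(I-C)e_{k,w}+N_{k,w}+(C-\widehat C_w)e_{k,w}\big].
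\]
Unrolling the first term gives $e_{k+1,v}=z_{k,v}+z'_{k,v}$, where
\begin{align*}
z_{k,v}&=\sum_{a=1}^k\sum_wq_{k,a}(v,w)(I-C)^{a-1}N_{k+1-a,w},\\
z'_{k,v}&=\sum_{a=1}^k\sum_wq_{k,a}(v,w)(I-C)^{a-1}(C-\widehat C_w)e_{k+1-a,w}.
\end{align*}

\subsection{Residual Term}
Let $\epsilon=1/(4\sum_{a\le t}a^{-1})$. Since $m\ge c\ell^3t$, (B2) shows that with probability at least $1-\delta/3$ we have $\|C_\lambda^{-1/2}(C-\widehat C_w)C_\lambda^{-1/2}\|\le\epsilon$ for all $w$. Put $Y=\max_{k\le t,v}\|C_\lambda^{1/2}e_{k+1,v}\|$. The rows of $q_{k,a}$ sum to one, so \eqref{eq:contr} gives $\|C_\lambda^{1/2}z'_{k,v}\|\le\sum_{a\le t}(2/a)\epsilon Y=Y/2$. Hence
\begin{equation}\label{eq:absorb}
Y\le2\max_{k\le t,\,v}\|C_\lambda^{1/2}z_{k,v}\| .
\end{equation}

\subsection{Population Term}
Fix $k\le t$ and $v$, and write $q_a(w)=q_{k,a}(v,w)$. Splitting the range of $a$ into dyadic blocks and using $\Occ(T)\le\Gamma T^{1-\gamma}$ gives
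\begin{equation}\label{eq:dyadic}
\sum_{a\le k}q_a(w)a^{\gamma-1}\le2\Gamma(1+\log_2t)\le c\ell\,\Gamma .
\end{equation}
Let $h_a(x)=\|C_\lambda^{1/2}(I-C)^{a-1}\phi_M(x)\|$. By \eqref{eq:contr}, $h_a(x)\le(2/a)\|C_{1/a}^{-1/2}\phi_M(x)\|$. Thus $h_a\le2a^{-1/2}$ and $\E h_a^2\le4a^{-2}\mathcal N_M(1/a)\le ca^{\gamma-2}$.

Put $F_w=\sum_aq_a(w)h_a$. The Minkowski and Cauchy--Schwarz inequalities, together with \eqref{eq:dyadic}, give
\begin{align*}
\sum_w\E F_w^2&\le c\sum_w\Big(\sum_aq_a(w)a^{\gamma-1}\Big)\Big(\sum_a\frac{q_a(w)}a\Big)\le c\ell^2\Gamma,\\
\|F_w\|_\infty^2&\le4t\sum_a\frac{q_a(w)}a\le c\ell\,t\,\Gamma .
\end{align*}
The vector $C_\lambda^{1/2}z_{k,v}$ is the centred sum of $nm$ independent vectors, one for each sample. The vector for sample $(i,w)$ has norm at most $(|y_{i,w}|+2R)F_w(x_{i,w})/m$. Assumption~\ref{ass:mom} gives $\E[(|y|+2R)^j\mid x]\le j!c^j$. So (B1) applies with
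\[
\sigma^2=c\ell^2\Gamma/m,\qquad H^2=c\ell\,t\,\Gamma/m^2\le c\,\Gamma/m .
\]
A union bound over $(k,v)$ gives $\max_{k,v}\|C_\lambda^{1/2}z_{k,v}\|^2\le c\ell^3\Gamma/m$ with probability at least $1-\delta/3$. Finally, $\Risk_t\le2Y^2+2\|S_Mu_{t+1}-f_{\mathcal H}\|_\rho^2$, so \eqref{eq:absorb} and Lemma~\ref{lem:rf} complete the proof.\qed

\section{Construction of the Schedules (Theorem \ref{thm:sched})}
Let $J=\lceil\log_2n\rceil$. Both schedules use only the edges of the following tree.

\subsection{A Tree of Nested Clusters}
\begin{lemma}\label{lem:tree}
$G$ has a spanning tree whose edges carry levels in $\{1,\dots,J\}$ with the following properties. For $0\le j\le J$, call the components formed by the edges of level at most $j$ the \emph{$j$-clusters}. Every $j$-cluster has at least $2^j\wedge n$ vertices, and every vertex meets at most $3D(2^j)$ edges of level $j$.
\end{lemma}
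\begin{proof}
The $0$-clusters are single vertices. Suppose the $(j-1)$-clusters have been built. If there is only one, add no edges. Otherwise each has at least $2^{j-1}$ vertices, and we call it small if it has fewer than $2^j$. Take a maximal family of disjoint pairs of small clusters that are adjacent in $G$, and join each pair by one edge.

The unpaired small clusters are pairwise non-adjacent. For a non-empty family $\mathcal F$ of them, let $W$ be the set of outside vertices adjacent to some member. Then $W\neq\emptyset$ and $\mathcal F\subseteq\mathcal C(W)$, so $|\mathcal F|\le D(2^j)|W|$. By Hall's theorem we can assign each unpaired small cluster to an adjacent outside vertex, using each vertex at most $\lceil D(2^j)\rceil$ times. Add one edge for each assignment.

These clusters are attached as leaves to clusters that are paired or not small, so no cycle forms. Every small cluster has merged with another, which gives the size bound. Each vertex gains at most $1+\lceil D(2^j)\rceil\le3D(2^j)$ edges. At level $J$ there is a single cluster.
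\end{proof}
Put $b_j=12JD(2^j)$ for $0\le j\le J$, and write $j(e)$ for the level of a tree edge $e$. Then
\begin{equation}\label{eq:load}
\sum_{e\ni v}1/b_{j(e)}\le1/4\qquad\text{for all }v\in V .
\end{equation}

\subsection{The Swap Schedule}
Place a token at every vertex. We first move the tokens in continuous time, and then convert the motion into rounds.

\paragraph{Step 1: periods.} Regard clusters of different levels as distinct, even if they coincide as sets. Give the $J$-cluster the period $p_V=\lceil b_J\rceil$. Let $S$ be a $j$-cluster inside the $(j+1)$-cluster $S^+$, and let $\mathsf q$ be the least prime that does not divide $|S|$. Set $p_S=p_{S^+}/\mathsf q^i$, with $i\ge0$ the largest integer for which $p_S\ge b_j$. This is possible because $p_{S^+}\ge b_{j+1}\ge b_j$. The product of the primes below $\mathsf q$ divides $|S|$, so $\mathsf q\le c\log(2n)$ by Chebyshev's estimate. Hence
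\begin{equation}\label{eq:period}
b_j\le p_S\le cb_j\log(2n),\qquad p_{S^+}/p_S\text{ is an integer coprime to }|S| .
\end{equation}
A tree edge $e$ receives the period $p_e$ of the $j(e)$-cluster containing it. It \emph{fires} at the times $\varphi_e+p_e\mathbb Z$, exchanging the tokens at its ends. The whole pattern has the integer period $p_V\le cn\log(2n)$.

\paragraph{Step 2: phases and rounds.} Draw the phases $\varphi_e$ independently and uniformly from $[0,p_e)$. Almost surely no two firings coincide and none occurs at an integer time. In a \emph{slot} $[i,i+1)$, $i\in\mathbb Z$, each edge fires at most once, independently, with probability $1/p_e$.

A \emph{chain} is a sequence of firings in one slot, in time order, in which consecutive edges share a vertex. By \eqref{eq:load}, the expected number of chains of length $K+1$ in a slot is at most $(n/8)2^{-K}$. Take $K=\lceil\log_2(np_V)\rceil\le c\log(2n)$. Summing over the $p_V$ slots of one period, we can fix phases for which no chain is longer than $K$.

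Execute each slot in $K$ rounds, placing a firing in the round given by the length of the longest chain that ends with it. Firings that share a vertex go to distinct rounds in their original order. So each round is a matching, and each token makes the same moves as in continuous time. This defines a periodic swap schedule.

\paragraph{Step 3: every cluster is one loop.} Suppose that only the tree edges inside a cluster $S$ fire. We claim that the permutation of $S$ produced over an interval of length $p_S$ is a single cycle. Shifting the interval conjugates the permutation, so its starting point is irrelevant.

The claim is trivial at level $0$. For a $j$-cluster $S$, first omit the edges of level $j$. On each $(j-1)$-cluster $S'\subseteq S$ we then obtain the $(p_S/p_{S'})$-th power of a full cycle, which is a full cycle by \eqref{eq:period}. Now restore the edges of level $j$ one at a time. Each fires once per period. Starting the period at that firing, it multiplies the permutation by a transposition. Its ends lie in different components of the current forest, hence in different cycles, so it merges those cycles. This proves the claim.

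Call the pair (position, time modulo $p_S$) the \emph{state} of a token in $S$. By the claim, the state runs through all of $S\times(\mathbb R/p_S\mathbb Z)$ in one loop of duration $p_S|S|$.

\paragraph{Step 4: excursions preserve the loop.} Now let all edges fire. A token that leaves $S$ along a tree edge $e$ can return only along $e$. Its absence lasts a multiple of $p_e$. This is a multiple of $p_S$, because the $j(e)$-cluster containing $e$ is an ancestor of $S$. The token therefore returns in the state in which it left. With its absences deleted, it follows the loop of Step 3.

\paragraph{Step 5: counting visits.} Fix a token, a vertex $w$, a level $j$ with $2^j\le n$, and $U$ consecutive slots. Let $S$ be the $j$-cluster of $w$. The time that the token spends in $S$ is covered by at most $1+U/(p_S|S|)$ laps of the loop. In one lap it spends time $p_S$ at $w$. It also arrives at $w$ along each incident edge $e$ inside $S$ exactly $p_S/p_e$ times, which totals at most $p_S/4$ by \eqref{eq:load}. Writing $Z=p_S+U/2^j$, its total time at $w$ is at most $Z$, and it arrives there from inside $S$ at most $Z/4$ times.

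Consider two successive arrivals at $w$ from outside $S$, the second along $e=\{w,u\}$. Between them the token entered the $j$-cluster $S'$ of $u$ along $e$, and later left it in the same state. By Step 4 it completed a lap of $S'$, which takes time $p_{S'}|S'|\ge2^j$. So there are at most $1+U/2^j$ arrivals from outside.

Including a possible initial stay, the token has at most $2+Z/4+U/2^j$ stays at $w$. A stay of duration $x$ meets at most $x+2$ slots. Since $p_S\ge12$, the token is at $w$ during at most $4Z$ of the slots.

Any $T$ consecutive rounds lie in $U\le T/K+2$ slots. Hence the token is at $w$ at the start of at most
\[
4KZ\le4K(p_S+2)+4T/2^j\le cD(2^j)\log^3(2n)+4T/2^j
\]
of these rounds. For a swap schedule, $\sum_{a\le T}q_{k,a}(v,w)$ is exactly such a count, for the token at $v$ after round $k$. Taking $j=\lfloor\log_2s\rfloor$ proves \eqref{eq:swap}.\qed

\subsection{The Fixed Matrix}
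Put $P(v,w)=1/b_{j(e)}$ on each tree edge $e=\{v,w\}$, and put the remaining mass on the diagonal. This is possible by \eqref{eq:load}. Give $e$ the length $b_{j(e)}$, and let $\beta_j=\max_{0\le i\le j}2^{j-i}b_i$. Then $2\beta_{j-1}\le\beta_j\le12J\overline D(2^j)$.

We claim that, if $2^j\le n$, every vertex $w$ has at least $2^j$ vertices of its $j$-cluster within tree distance $6J\beta_j$. This is clear if $j=0$, or if the whole cluster lies within distance $2J\beta_j$. Otherwise take a path from $w$ inside the cluster, stopped when its length first exceeds $2J\beta_j$. Its length is at most $3J\beta_j$. For some $1\le i\le j$, its edges of level $i$ have total length more than $2\beta_j\ge2^{j-i+1}b_i$. The path thus meets at least $2^{j-i+1}$ distinct $(i-1)$-clusters. By induction, each has $2^{i-1}$ vertices within distance $6J\beta_{i-1}\le3J\beta_j$ of the path. This proves the claim.

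Let $g(v)=\sum_{a=0}^TP^a(v,w)$. Stopping the walk at its first visit to $w$ shows that $g(v)\le g(w)$. Moreover,
\[
\sum_{e=\{v,v'\}}\frac{(g(v)-g(v'))^2}{b_{j(e)}}=\langle g,(I-P)g\rangle=g(w)-\langle g,P^{T+1}(\cdot,w)\rangle\le g(w).
\]
Since $\sum_vg(v)=T+1$, some $u$ within distance $6J\beta_j$ of $w$ has $g(u)\le(T+1)/2^j$. The Cauchy--Schwarz inequality along the path from $w$ to $u$ gives
\[
g(w)-g(u)\le\sqrt{6J\beta_j\,g(w)}\le3J\beta_j+g(w)/2 .
\]
Hence $g(w)\le6J\beta_j+2(T+1)/2^j$. Taking $j=\lfloor\log_2s\rfloor$ proves \eqref{eq:fixed}.\qed

\section{Hard Problems (Lemma \ref{lem:trap})}
Let $\mu\in(0,1]$ and let $\nu\le\mu^{-\gamma}$ be a positive integer. Take $x$ uniform on $\{\pm1\}^\nu$, $\omega$ uniform on $\{1,\dots,\nu\}$, and $\psi(x,\omega)=\sqrt{\nu\mu}\,x_\omega$. Then $|\psi|\le1$. The only non-zero eigenvalue of $L$ is $\mu$, with the $\nu$ coordinates as eigenfunctions, so $\mathcal N(\lambda)\le\nu(\mu/\lambda)^\gamma\le\lambda^{-\gamma}$. In the \emph{signal problem} $y=\mu^rx_1$. In the \emph{noise problem} $y$ is a uniform sign independent of $x$. Both are admissible.

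\begin{proof}[Proof of Lemma \ref{lem:trap}]
Use the noise problem with $\mu=1/(2T)$. Then $\widehat f_{k,v}(x)=\langle\theta_{k,v},x\rangle$ has excess risk $\|\theta_{k,v}\|^2$, and \eqref{eq:dgd} becomes
\[
\theta_{k+1,v}=\sum_wP_k(v,w)\big[(I-\eta\Lambda\widehat\Sigma_w)\theta_{k,w}+\eta\Lambda\zeta_w\big].
\]
Here $\widehat\Sigma_w=m^{-1}\sum_ix_{i,w}x_{i,w}^\top$ and $\zeta_w=m^{-1}\sum_iy_{i,w}x_{i,w}$. The matrix $\Lambda$ is diagonal with entries $\nu\mu M_i/M$, where $M_i$ counts the features equal to $i$.

Let $\epsilon=\eta/1000$, and consider the event that $\|\Lambda/\mu-I\|\le\epsilon$ and $\|\widehat\Sigma_w-I\|\le\epsilon$ for all $w$. It is certain if $\nu=1$. Otherwise it has probability at least $1/2$, by (B2) with $\lambda=1/\nu$ applied to $x/\sqrt\nu$ and to the $\omega$-th basis vector. It is independent of the schedule, so with probability at least $1/4$ it occurs together with a trap $(v,S)$. Condition on such covariates, features and schedule.

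Unrolling the recursion gives $\theta_{t+1,v}=\sum_w\Xi_w\zeta_w$ with
\[
\Xi_w=\sum_{a=1}^t\E_Z\Big[\mathbf 1\{Z_a=w\}\,(I-\eta\Lambda\widehat\Sigma_{Z_1})\cdots(I-\eta\Lambda\widehat\Sigma_{Z_{a-1}})\,\eta\Lambda\Big],
\]
where $(Z_a)$ is the backward walk from $Z_0=v$ at time $t$. Put $\alpha=\eta\mu$. We have $\|\eta\Lambda\widehat\Sigma_w-\alpha I\|\le3\epsilon\alpha$ and $\|\eta\Lambda-\alpha I\|\le\epsilon\alpha$. So each matrix product above differs in norm from $\alpha(1-\alpha)^{a-1}I$ by at most
\[
\alpha(1+\epsilon)(1-\alpha+3\epsilon\alpha)^{a-1}-\alpha(1-\alpha)^{a-1}.
\]
These bounds sum over $a\ge1$ to $4\epsilon/(1-3\epsilon)\le5\epsilon$. Therefore $\|\sum_{w\in S}\Xi_w-\beta I\|\le5\epsilon$, where
\[
\beta=\sum_{a=1}^t\alpha(1-\alpha)^{a-1}\sum_{w\in S}q_{t,a}(v,w)\ge\frac\alpha2\cdot\frac T3=\frac\eta{12}.
\]
Every singular value of $\sum_{w\in S}\Xi_w$ is thus at least $\eta/13$. Averaging over the labels, and writing $\|\cdot\|_F$ for the Frobenius norm,
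\[
\E\|\theta_{t+1,v}\|^2=\frac1m\sum_w\trace(\Xi_w\widehat\Sigma_w\Xi_w^\top)\ge\frac1{2m|S|}\Big\|\sum_{w\in S}\Xi_w\Big\|_F^2\ge\frac{\eta^2\nu}{338\,ms}.
\]
A sum $\theta$ of fixed vectors with independent uniform signs satisfies $\E\|\theta\|^4\le3(\E\|\theta\|^2)^2$. By the Paley--Zygmund inequality, $\|\theta_{t+1,v}\|^2$ is at least half its conditional mean with conditional probability at least $1/12$.
\end{proof}

\section{Final Bounds}
Write $\tau=\tau_\gamma$. The definitions of $t_\circ$ and $m_\circ$ give
\begin{equation}\label{eq:equiv}
(\tau t_\circ)^\gamma/n=(m/m_\circ)^{\gamma/(2r+\gamma)} .
\end{equation}

\subsection{Sufficiency (Theorem \ref{thm:refined}(a))}
Use the swap schedule of Theorem~\ref{thm:sched}. If $\tau T\le1$, then $\Occ(T)\le T\le\tau^{-\gamma}T^{1-\gamma}$. Otherwise apply \eqref{eq:swap} with $s=(\tau T)^\gamma\wedge n$. By \eqref{eq:D}, $D(s)\le\tau^{-\gamma}T^{1-\gamma}$, and also $T/s\le\tau^{-\gamma}T^{1-\gamma}+T/n$. Hence
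\[
\Gamma\le c\big(\ell^3\tau^{-\gamma}+t^\gamma/n\big).
\]
By \eqref{eq:equiv}, the condition on $m$ ensures $(\tau t_\circ)^\gamma/n\ge c\ell^3$. This gives both $\Gamma\le ct_\circ^\gamma/n$ and $m/t_\circ\ge m/t_\circ^{2r}=t_\circ^\gamma/n\ge c\ell^3$. Since $\log(2nt/\delta)\le c\ell$, Theorem~\ref{thm:occ} applies and yields $\Risk_t\le c\ell^3t_\circ^{-2r}$.\qed

\subsection{Necessity (Theorem \ref{thm:refined}(b))}\label{app:nec}
From here on, $a\lesssim b$ means $a\le(2Ad\log(2nm))^cb$. By \eqref{eq:equiv} we must show that $n\lesssim(\tau t_\circ)^\gamma$. Any lower bound on $\Risk_t$ that holds with probability at least $1/48$ for an admissible problem is at most $At_\circ^{-2r}$.

\paragraph{Step size.} Take the signal problem with $\nu=1$ and $\mu=1\wedge(2\eta t)^{-1}$. All agents hold the same deterministic predictor, and $\Risk_t=\mu^{2r}(1-\eta\mu)^{2t}\ge\mu^{2r}/4$. So $t_\circ\lesssim1\vee2\eta t$. If $2\eta t\le1$, then $n\lesssim1$, and the claim follows from $\tau\ge1/n$. Otherwise $\eta t\gtrsim t_\circ$. Since $\eta\le1$ and $t\le At_\circ$, we obtain $\eta\gtrsim1$ and $t\gtrsim t_\circ$.

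\paragraph{Features.} Take the signal problem with $\nu=2M$ and $\mu=\nu^{-1/\gamma}$. With probability at least $1/2$ no feature equals $1$, and then $\Risk_t\ge\mu^{2r}$. So $M\gtrsim t_\circ^\gamma$.

\paragraph{Samples.} A sparse row of $P_t$ gives a $(1,d)$-trap. Lemma~\ref{lem:trap} with $\nu=1$ then gives $m\gtrsim t_\circ^{2r}\ge t_\circ^\gamma$.

These three steps show that, for any $T\le t$, Lemma~\ref{lem:trap} permits some $\nu\gtrsim T^\gamma$. Recalling that $t_\circ^{-2r}=t_\circ^\gamma/(nm)$, we conclude that
\begin{equation}\label{eq:key}
nT^\gamma\lesssim s\,t_\circ^\gamma\quad\text{whenever a $(T,s)$-trap occurs with probability at least }1/2 .
\end{equation}
In particular $n\lesssim t_\circ^\gamma$, which proves the claim whenever $\tau\gtrsim1$.

\paragraph{Toughness.} Suppose $\tau<1$, and let $W$ attain the minimum in \eqref{eq:tough}. Group the components of $G-W$ into at most $\log_2(2n)$ classes, with sizes in $[s,2s)$ for $s=1,2,4,\dots$. For one such class, with union $U$,
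\[
\frac{|W|}{\tau\log_2(2n)}\le\sum_{S\in\mathcal C(W),\,S\subseteq U}|S|^{1-1/\gamma}\le|U|s^{-1/\gamma}.
\]
So $T_0:=|U|/(2|W|)$ satisfies $s^{1/\gamma}/\tau\lesssim T_0\le n$.

Fix any realisation of the schedule and an integer $1\le T\le T_0\wedge t$. Start the backward walk at time $t$ from the uniform distribution on $U$. Columns sum to one, so at each step every vertex has probability at most $1/|U|$. The walk therefore visits $W$ within $T$ steps with probability at most $T|W|/|U|\le1/2$. Hence, from some $v\in U$, it stays in the component of $v$ for $T$ steps with probability at least $1/2$. This is a $(T,2s)$-trap. Three cases remain.
\begin{itemize}
\item If $T_0<1$, then $\tau\gtrsim1$.
\item If $T_0>t$, then \eqref{eq:key} with $T=t$ gives $n\lesssim s$. So $1/\tau\lesssim n/s^{1/\gamma}\lesssim1$.
\item If $1\le T_0\le t$, then \eqref{eq:key} with $T=\lfloor T_0\rfloor$ gives $ns\tau^{-\gamma}\lesssim s\,t_\circ^\gamma$.
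\end{itemize}
In every case $n\lesssim(\tau t_\circ)^\gamma$.\qed

\subsection{Basic Case (Theorem \ref{thm:basic})}
For $r=1/2$ and $\gamma=1$ we have $t_\circ=\sqrt{nm}$ and $m_\circ=n/\tau_1^2$, so Theorem~\ref{thm:refined} gives both claims.\qed

\subsection{Fixed Matrices (Theorem \ref{thm:fixed})}
If $\gamma\le1/2$, then $1/\gamma-1\ge1$, so \eqref{eq:D} also holds for $\overline D$. Part (a) follows from the proof of Theorem~\ref{thm:refined}(a), with \eqref{eq:fixed} in place of \eqref{eq:swap}.

Now let $G$ be the path on $\{1,\dots,n\}$ and let $\gamma>1/2$. Here $D\le2$, so $\overline D(s)\le2s$. Taking $s=\sqrt T\wedge n$ in \eqref{eq:fixed} gives $\Gamma\le c(\ell^2t^{\gamma-1/2}+t^\gamma/n)$. If $m\ge c\ell^cm_1$, then $t_\circ^\gamma\ge\sqrt{t_\circ}\ge c\ell^3n$. As before, $\Gamma\le ct_\circ^\gamma/n$ and $m\ge c\ell^3t$, and Theorem~\ref{thm:occ} proves sufficiency.

For necessity, note that every schedule on the path is $2$-sparse. By Appendix~\ref{app:nec}, either $n\lesssim1$, and there is nothing to prove, or else $t\gtrsim t_\circ$ and \eqref{eq:key} holds. Let $s=\lceil\sqrt{12t}\rceil$. It suffices to show that $n\lesssim s$, since this gives $t_\circ\gtrsim n^2$, that is, $m\gtrsim m_1$. We may therefore assume $s\le n$.

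A doubly stochastic matrix on a path is symmetric, because the flows across each edge must balance. In particular $\overline P=\E P_1$ is symmetric. Let $f(i)=(s+1-i)\vee0$. Direct computation gives
\[
\|f\|_2^2\ge s^3/3,\qquad\|f\|_1\|f\|_\infty\le\tfrac32\|f\|_2^2,\qquad\langle f,(I-\overline P)f\rangle\le s .
\]
The matrix $\overline q=t^{-1}\sum_{a\le t}q_{t,a}$ is doubly stochastic, so $\langle f,(I-\overline q)f\rangle\ge0$. Independence gives $\E q_{t,a}=\overline P^{\,a}$, and $1-x^a\le a(1-x)$ on $[-1,1]$. Thus
\[
\E\langle f,(I-\overline q)f\rangle\le ts\le\|f\|_2^2/4 .
\]
By Markov's inequality, with probability at least $1/2$,
\[
\tfrac12\|f\|_2^2\le\langle f,\overline qf\rangle\le\|f\|_1\|f\|_\infty\max_v\sum_{w\le s}\overline q(v,w).
\]
On this event the maximum is at least $1/3$, so there is a $(t,s)$-trap. Then \eqref{eq:key} gives $n\lesssim s$.\qed

\end{document}
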